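# Large Deviations for Langevin Monte Carlo Sampling: Sharp Conditions and Critical Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large deviations of time averages are a common way to compare Langevin samplers. Yao, Ali, Tao and Zhu proved a large deviation principle in weighted topologies for generalized Langevin dynamics, assuming hypoellipticity, controllability and a Lyapunov condition. We remove controllability and give a necessary and sufficient condition for this principle. We then treat the weights for which it fails. Whenever the unweighted principle holds with a good rate function, the empirical measure and the time average of any continuous weight satisfy a full joint principle. Its rate function is the Donsker–Varadhan functional plus a linear term. We also find the critical weights of several variants, including the high-order dynamics, and answer an open question on comparing their rate functions.

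## 1 Introduction

Langevin algorithms sample a density proportional to $e^{-U}$ on $\mathbb R^d$ by simulating a diffusion. Most diffusions used for this purpose are instances of the *generalized Langevin dynamics* [MCF15] on $\mathcal X=\mathbb R^n$:

$$
dz_t=\mathbf f(z_t)\,dt+\sqrt2\,\sigma(z_t)\,dB_t,\qquad 
\mathbf f_i=\sum_j\big[\partial_j(\mathcal D+\mathcal Q)_{ij}-(\mathcal D+\mathcal Q)_{ij}\,\partial_jH\big].\tag{1.1}
$$

Here $\mathcal D=\sigma\sigma^\top$, the matrix $\mathcal Q$ is antisymmetric, and the target is the probability measure $\mu\propto e^{-H}dz$. The main examples are these, with parameters $\alpha,\beta,\gamma>0$.

1. *Overdamped* ($J=0$) and *non-reversible* dynamics: $H=U$ and $d\theta=-(\mathrm{Id}+J)\nabla U\,dt+\sqrt2\,dB$, where $J^\top=-J$.
2. *Mirror* dynamics: $H=U$, $\mathcal Q=0$, and $\mathcal D$ is the inverse Hessian of a convex function.
3. *Hessian-free high-resolution* (HFHR) dynamics: $H=U(\theta)+\frac12|r|^2$ and
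$$d\theta=(r-\beta\nabla U)\,dt+\sqrt{2\beta}\,dB,\qquad dr=-(\alpha r+\nabla U)\,dt+\sqrt{2\alpha}\,dB'.$$
4. *Underdamped* dynamics: the same equations with $\beta=0$ and $\alpha=\gamma$.
5. *High-order* dynamics: $H=U(\theta)+\frac12|p|^2+\frac12|r|^2$ and
$$d\theta=p\,dt,\qquad dp=(\gamma r-\nabla U)\,dt,\qquad dr=-(\gamma p+\alpha r)\,dt+\sqrt{2\alpha}\,dB.$$

Expectations under $\mu$ are estimated with the empirical measure $\pi_t=\frac1t\int_0^t\delta_{z_s}ds$. Building on Ferré and Stoltz [FS20], Yao, Ali, Tao and Zhu [YATZ25, Theorem 2.3] proved a large deviation principle (LDP) for $\pi_t$ in the topology $\tau^\kappa$ of observables dominated by a weight $\kappa$. They assume hypoellipticity, polynomial bounds on the coefficients, controllability, and a Lyapunov condition which yields a function $W$ with $\kappa=o(-\mathcal LW/W)$. Ferré and Stoltz leave open whether conditions of this kind are necessary. These conditions also exclude basic observables, such as the second moment of a target with Gaussian tails.

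The subject goes back to Donsker and Varadhan [DV76]. For the unweighted topology, Wu [Wu01] characterized the locally uniform LDP of irreducible strong Feller processes through hitting times. Kontoyiannis and Meyn [KM05] treated weighted topologies under a drift condition. Kim and Seo [KS26] recently treated the weak topology for a class of degenerate diffusions, again with a Lyapunov function. General lower bounds for Markov chains are in [dAN98, LW09].

For independent samples, the admissible weights are characterized in [WWW10], and critical weights are known to add a singular term to the entropy [LN02]. For diffusions, results at or above critical growth concern particular functionals: quadratic forms of Gaussian processes [BD97], powers of one-dimensional diffusions [BBLZ22], and entropy production [EP26]. Additional terms due to a loss of probability mass appear in [BD03, Fat26]. In our setting no probability mass is lost, but a vanishing fraction of time can carry a positive part of $\pi_t(\kappa)$.

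We prove the following, assuming only hypoellipticity and non-explosion in the general results.

- **Every weight.** If the unweighted LDP holds with a good rate function, then for every continuous $\kappa\ge1$ the pair $(\pi_t,\pi_t(\kappa))$ satisfies a full LDP. The rate is $I(\nu)+\lambda_\kappa(a-\nu(\kappa))$ for a constant $\lambda_\kappa\in[0,\infty]$ (Theorem 2.3). Observables unbounded in both directions may satisfy no locally uniform LDP (Proposition 2.5).
- **A necessary and sufficient condition.** The LDP in $\tau^\kappa$ holds with a good rate function exactly when $\lambda_\kappa=\infty$, and a Lyapunov function then exists (Theorem 2.4). The splitting of $I$ into symmetric and antisymmetric parts holds for every measure (Proposition 2.2).
- **Exact exponents.** For potentials growing like $|\theta|^k$, with any $k>1$, we determine the admissible power weights in examples 1, 3, 4 and 5 (Theorem 2.6).
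- **Comparisons.** We compute $\lambda_\kappa$ for second moments, and answer negatively the question in [YATZ25, Section 3] of comparing rate functions over all measures.

Section 2 states the main results, Section 3 contains the comparisons, and Section 4 concludes. Notation, proofs and auxiliary lemmas are in Appendices A, B and C.

## 2 Main Results

### 2.1 Preliminary

The generator of (1.1) is $\mathcal L=\mathcal L_S+\mathcal L_A$, where

$$\mathcal L_S\varphi=e^H\nabla\cdot(e^{-H}\mathcal D\nabla\varphi),\qquad \mathcal L_A\varphi=-e^H\nabla\cdot(e^{-H}\mathcal Q\nabla\varphi).$$

The operator $\mathcal L_A$ has order one. Put

$$\mathscr C(\varphi)=|\sigma^\top\nabla\varphi|^2,\qquad \mathcal N\varphi=e^{-\varphi}\mathcal Le^\varphi=\mathcal L\varphi+\mathscr C(\varphi).$$

The map $\mathcal N$ is pointwise convex. The next two assumptions are in force throughout.

**Assumption 2.1 (Hypoellipticity).** The functions $H,\sigma,\mathcal Q$ are smooth. Let $X_0=\mathcal L_A$ and $X_j=\sum_i\sigma_{ij}\partial_i$ for $j\ge1$. The fields $X_j$ with $j\geq1$, together with all iterated brackets of $X_0,X_1,\dots$ of length at least two, span $\mathbb R^n$ at every point.

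**Assumption 2.2 (Non-explosion).** The solution of (1.1) does not explode from almost every initial point.

By Lemma C.1, the solution then explodes from no point, and $\mu(|\mathbf f|+|\sigma|^2)<\infty$ is sufficient for Assumption 2.2.

A *weight* is a continuous function $\kappa:\mathcal X\to[1,\infty)$. Let $\mathcal P$ be the set of probability measures on $\mathcal X$, and let $\mathcal P_\kappa=\{\nu\in\mathcal P:\nu(\kappa)<\infty\}$. As in [FS20], the topology $\tau^\kappa$ on $\mathcal P_\kappa$ is generated by the maps $\nu\mapsto\nu(g)$, with $g$ measurable and $g/\kappa$ bounded. We use the $\sigma$-field generated by the same maps, and write $\tau=\tau^1$.

A family $Y_t$ satisfies the *locally uniform LDP* with rate function $J$ if, for all measurable $\Theta$ and nonempty compact $K\subset\mathcal X$,

$$-\inf_{\Theta^\circ}J\le\liminf_{t\to\infty}\frac1t\log\inf_{x\in K}\mathbb P_x(Y_t\in\Theta)\le\limsup_{t\to\infty}\frac1t\log\sup_{x\in K}\mathbb P_x(Y_t\in\Theta)\le-\inf_{\overline\Theta}J.$$

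The rate function is *good* if its sublevel sets are compact.

For a finite measure $\nu$, the Donsker–Varadhan functional is

$$I(\nu)=\sup_{\varphi\in C_c^\infty}\nu(-\mathcal N\varphi).\tag{2.1}$$

It is nonnegative, positively homogeneous and subadditive. Define $\lambda_\kappa\in[0,\infty]$ as the supremum of those $\lambda\ge0$ for which there are $C<\infty$ and a compact set $K$ with

$$\lambda\,\nu(\kappa)\le I(\nu)+C\,\nu(K)\qquad\text{for all }\nu\in\mathcal P_\kappa.\tag{2.2}$$

Let $\mathscr W$ be the set of smooth functions $W\ge1$ tending to infinity at infinity. We will often use the following consequence of Itô's formula. If $u$ is smooth, $\inf u>0$ and $g\le-\mathcal Lu/u$, then

$$\mathbb E_xe^{t\pi_t(g)}\le u(x)/\inf u.\tag{2.3}$$

### 2.2 Main Results

The first result shows that Lyapunov functions detect $\lambda_\kappa$ exactly. Related equivalences for reversible processes are in [CG17].

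**Proposition 2.1.** For every weight $\kappa$,

$$\lambda_\kappa=\sup_{W\in\mathscr W}\ \liminf_{|z|\to\infty}\frac{-\mathcal LW(z)}{\kappa(z)W(z)}.$$

If $\lambda_\kappa=\infty$, the supremum is attained. If $\lambda_\kappa>0$, then $I=\infty$ on $\mathcal P\setminus\mathcal P_\kappa$.

*Proof.* See Appendix B.1.

**Proposition 2.2.** For every $\nu\in\mathcal P$, we have $I(\nu)=I_S(\nu)+I_A(\nu)$ in $[0,\infty]$, where

$$I_S(\nu)=\frac14\sup_{\varphi\in C_c^\infty}\nu\big(2\mathcal L_S\varphi-\mathscr C(\varphi)\big),\qquad I_A(\nu)=\frac14\sup_{\varphi\in C_c^\infty}\nu\big(2\mathcal L_A\varphi-\mathscr C(\varphi)\big).$$

*Proof.* See Appendix B.2.

In [FS20, YATZ25] this identity is obtained for $d\nu=e^\upsilon d\mu$ with $\upsilon\in\mathscr H^1(\nu)$ and $\mathcal L_A\upsilon\in\mathscr H^{-1}(\nu)$. Integration by parts then turns the two terms into $\frac14|\upsilon|^2_{\mathscr H^1(\nu)}$ and $\frac14|\mathcal L_A\upsilon|^2_{\mathscr H^{-1}(\nu)}$. Proposition 2.2 needs no regularity of $\nu$.

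**Theorem 2.3.** Suppose $\lambda_1=\infty$, and let $\kappa$ be any weight. Then $(\pi_t,\pi_t(\kappa))$ satisfies the locally uniform LDP on $(\mathcal P,\tau)\times[1,\infty]$ with the good rate function

$$J_\kappa(\nu,a)=\begin{cases}I_S(\nu)+I_A(\nu)+\lambda_\kappa\,\big(a-\nu(\kappa)\big),&a\ge\nu(\kappa),\\ \infty,&a<\nu(\kappa).\end{cases}$$

The conventions are $0\cdot\infty=\infty\cdot0=0$ and $\infty-\infty=0$.

*Proof.* See Appendix B.3.

**Theorem 2.4.** For every weight $\kappa$, the following are equivalent.

- (i) From some initial point, $\pi_t$ satisfies an LDP on $(\mathcal P_\kappa,\tau^\kappa)$ with some good rate function.
- (ii) $\pi_t$ satisfies the locally uniform LDP on $(\mathcal P_\kappa,\tau^\kappa)$ with the good rate function $I=I_S+I_A$.
- (iii) $\lambda_\kappa=\infty$.
- (iv) Some $W\in\mathscr W$ satisfies $-\mathcal LW/(\kappa W)\to\infty$ at infinity.

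If $n\ge3$, the word "good" can be deleted from (i).

*Proof.* See Appendix B.4.

Taking $\kappa=1$ shows that the hypothesis of Theorem 2.3 is also necessary for its conclusion.

The hypotheses of [YATZ25, Theorem 2.3] imply Assumptions 2.1 and 2.2, and they imply (iii) by Lemma C.4. That theorem is therefore a special case.

Controllability can fail under our assumptions. Take $H=\theta^2/2+\langle r\rangle$ on $\mathbb R^2$, $\mathcal D=\operatorname{diag}(0,\langle r\rangle^2)$, and the matrix $\mathcal Q$ of the underdamped dynamics. Then $|\dot\theta|<1$, so the system is not controllable in a prescribed time. However, $\psi=H/4+\epsilon\theta r/\langle\theta\rangle$ satisfies $\mathcal N\psi\le C-c(|\theta|+r^2)$ for small $\epsilon>0$, so $\lambda_1=\infty$.

By contraction, Theorem 2.3 gives an LDP on $[-\infty,\infty]$ for the time average of every continuous function bounded on one side, with no growth restriction. The one-sided bound cannot be dropped.

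**Proposition 2.5.** There is a smooth $U$ on $\mathbb R$ with $\frac12\le U''\le2$ such that, for the underdamped dynamics, $\pi_t(\theta r)$ satisfies no locally uniform LDP.

*Proof.* See Appendix B.5.

#### 2.2.1 Variants of Langevin dynamics

The next assumption is the growth condition used in [YATZ25] for the high-order dynamics. It places no bound on the Hessian.

**Assumption 2.3.** The potential $U$ is smooth, and for some $k>1$ and all large $|\theta|$,
$$\theta\cdot\nabla U\ge c|\theta|^k,\qquad|\nabla U|\le C|\theta|^{k-1}.$$

Under it, examples 1, 3, 4 and 5 satisfy Assumptions 2.1 and 2.2. Indeed $\mu(|\mathbf f|)<\infty$, and in the degenerate cases the brackets of $\partial_{r_i}$ with $\mathcal L_A$ produce the missing directions.

**Theorem 2.6.** Suppose Assumption 2.3 holds. Let $\kappa=1+|\theta|^{a_1}+|p|^{a_2}+|r|^{a_3}$ with $a_i\ge0$, omitting absent variables. Define the critical exponents by the following table.

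| Dynamics | $\theta$ | $p$ | $r$ |
|---|---|---|---|
| overdamped, non-reversible | $2k-2$ | – | – |
| HFHR | $2k-2$ | – | $2$ |
| underdamped | $\min(k,2k-2)$ | – | $2$ |
| high-order | $\min(2,2k-2)$ | $\min(2,4/k)$ | $2$ |

Then $\lambda_\kappa=\infty$ if all exponents are below their critical values, $\lambda_\kappa=0$ if one is above, and $0<\lambda_\kappa<\infty$ otherwise. Thus Theorem 2.3 applies in all three cases, and the statements of Theorem 2.4 hold exactly in the first.

*Proof.* See Appendix B.6.

For the high-order dynamics, [YATZ25, Theorem 2.7] asserts the LDP in $\tau^\kappa$ for all $k>1$ and all exponents below $2$. The Lyapunov function there, adapted from [GLNW24], is constructed only for $k\le2$. Theorems 2.4 and 2.6 prove the LDP for every $k>1$ with the exponents in the table. They also show that the range asserted there is correct only for $k=2$.

## 3 Comparisons

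An antisymmetric drift never lowers the rate function, and it need not be compatible with a given Lyapunov function.

**Corollary 3.1.** We have $I\ge I_S$ on $\mathcal P$. If some $W\in\mathscr W$ satisfies $-\mathcal L_SW/(\kappa W)\to\infty$, then Theorem 2.4(ii) holds for every $\mathcal Q$ satisfying Assumptions 2.1 and 2.2.

*Proof.* See Appendix B.7.

Samplers can also be compared through $\lambda_\kappa$, which is the cost per unit of overestimating $\mu(\kappa)$ through distant excursions.

**Proposition 3.2.** Suppose $\sigma$ is constant and $\mathbf f(z)=Az+o(|z|)$, where the eigenvalues of $A$ have negative real parts. Let $\kappa=1+|Mz|^2$ for a matrix $M$. Then $\lambda_1=\infty$ and

$$\lambda_\kappa=\frac1{4\mathsf g^2},\qquad \mathsf g=\sup_{\omega\in\mathbb R}\|M(i\omega-A)^{-1}\sigma\|_{\rm op}.$$

*Proof.* See Appendix B.8.

For example, let $\nabla U=m\theta+o(|\theta|)$ with $m>0$, as in logistic regression with a Gaussian prior, and let $\kappa=1+|\theta|^2$. The overdamped dynamics has $\lambda_\kappa=m^2/4$. The underdamped dynamics has

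$$\lambda_\kappa=\min_\omega\frac{(m-\omega^2)^2+\gamma^2\omega^2}{4\gamma}=\begin{cases}\gamma(4m-\gamma^2)/16,&\gamma^2\le2m,\\ m^2/(4\gamma),&\gamma^2\ge2m.\end{cases}$$

The best friction is $\gamma^2=4m/3$. It gives $m^{3/2}/(3\sqrt3)$, a gain of order $m^{-1/2}$ for small $m$.

Finally, let $I_e(f^2\mu)=\mu(|\nabla f|^2)$ be the rate function of the overdamped dynamics on the extended space. In [YATZ25], $I\ge I_e$ is proved for densities depending only on $r$, when $\gamma\ge1$ in the underdamped case and $\alpha\ge1$ in the high-order case. The comparison over all measures is posed there as an open problem.

**Proposition 3.3.** Suppose Assumption 2.3 holds. For the underdamped and high-order dynamics, with any values of the parameters, neither $I\ge I_e$ nor $I\le I_e$ holds on $\mathcal P$.

*Proof.* See Appendix B.9.

## 4 Concluding Remarks

The constant $\lambda_\kappa$ decides whether the weighted LDP holds. When it is finite and $\lambda_1=\infty$, it supplies the missing term of the rate function. Our results concern continuous time and speed $t$. When $\lambda_\kappa=0$, upward deviations of $\pi_t(\kappa)$ are subexponentially rare, and we do not identify their speed.

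## References

- [BBLZ22] M. Bazhba, J. Blanchet, R. Laeven, B. Zwart. Large deviations asymptotics for unbounded additive functionals of diffusion processes. arXiv:2202.10799.
- [BD97] W. Bryc, A. Dembo. Large deviations for quadratic functionals of Gaussian processes. *J. Theoret. Probab.* 10, 1997.
- [BD03] A. Budhiraja, P. Dupuis. Large deviations for the empirical measures of reflecting Brownian motion and related constrained processes in $\mathbb R_+$. *Electron. J. Probab.* 8, 2003.
- [CG17] P. Cattiaux, A. Guillin. Hitting times, functional inequalities, Lyapunov conditions and uniform ergodicity. *J. Funct. Anal.* 272, 2017.
- [dAN98] A. de Acosta, P. Ney. Large deviation lower bounds for arbitrary additive functionals of a Markov chain. *Ann. Probab.* 26, 1998.
- [dP86] B. de Pagter. Irreducible compact operators. *Math. Z.* 192, 1986.
- [DV76] M. Donsker, S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time III. *Comm. Pure Appl. Math.* 29, 1976.
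- [DZ98] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications.* Springer, 1998.
- [EP26] A full large-deviation principle for entropy production of diffusion processes on $\mathbb R^d$. arXiv:2612.06970.
- [Fat26] J.-L. Fatras. Large deviation principle for the empirical measures of simple random walks on $\overline{\mathbb Z}$. arXiv:2605.26804.
- [FS20] G. Ferré, G. Stoltz. Large deviations of empirical measures of diffusions in weighted topologies. *Electron. J. Probab.* 25, 2020.
- [GLNW24] A. Guillin, D. Lu, B. Nectoux, L. Wu. Generalized Langevin and Nosé–Hoover processes absorbed at the boundary of a metastable domain. arXiv:2403.17471.
- [HM09] M. Hairer, J. Mattingly. Slow energy dissipation in anharmonic oscillator chains. *Comm. Pure Appl. Math.* 62, 2009.
- [KM05] I. Kontoyiannis, S. Meyn. Large deviations asymptotics and the spectral theory of multiplicatively regular Markov processes. *Electron. J. Probab.* 10, 2005.
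- [KS26] D. Kim, I. Seo. Gamma expansions of level two large deviation rate functionals for metastable diffusions. arXiv:2610.22117.
- [LN02] C. Léonard, J. Najim. An extension of Sanov's theorem: application to the Gibbs conditioning principle. *Bernoulli* 8, 2002.
- [LW09] W. Liu, L. Wu. Identification of the rate function for large deviations of an irreducible Markov chain. *Electron. Commun. Probab.* 14, 2009.
- [MCF15] Y.-A. Ma, T. Chen, E. Fox. A complete recipe for stochastic gradient MCMC. *NeurIPS*, 2015.
- [Pin95] R. Pinsky. *Positive Harmonic Functions and Diffusion.* Cambridge University Press, 1995.
- [Sch74] H. Schaefer. *Banach Lattices and Positive Operators.* Springer, 1974.
- [Wu01] L. Wu. Large and moderate deviations and exponential convergence for stochastic damping Hamiltonian systems. *Stochastic Process. Appl.* 91, 2001.
- [WWW10] R. Wang, X. Wang, L. Wu. Sanov's theorem in the Wasserstein distance: a necessary and sufficient condition. *Statist. Probab. Lett.* 80, 2010.
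- [YATZ25] N. Yao, P. Ali, X. Tao, L. Zhu. Accelerating Langevin Monte Carlo sampling: a large deviations analysis. arXiv:2503.19066.
- [ZDG96] K. Zhou, J. Doyle, K. Glover. *Robust and Optimal Control.* Prentice Hall, 1996.

## Appendix A. Notations

- $B_R$ is the closed ball of radius $R$, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\nu(g)=\int g\,d\nu$.
- The positive constants $c,C$ may change from line to line. "Almost everywhere" refers to $\mu$, or equivalently to Lebesgue measure.
- $\chi:\mathbb R\to[0,1]$ is smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. We put $\chi_R(z)=\chi(|z|/R)$.
- $P_t^Vf(x)=\mathbb E_x[e^{\int_0^tV(z_s)ds}f(z_t)]$ and $P_t=P_t^0$.
- The *dual dynamics* is (1.1) with $-\mathcal Q$ in place of $\mathcal Q$. Its objects carry a star, so $\mathcal L^*=\mathcal L_S-\mathcal L_A$.

## Appendix B. Technical Proofs

The lemmas used below are proved in Appendix C, which does not rely on this appendix.

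### B.1 Proof of Proposition 2.1

Denote the supremum by $\lambda'$, and let $W_0$ be given by Lemma C.1(b).

*Step 1: $\lambda'\le\lambda_\kappa$.* Convexity gives $\mathcal N(\delta\log W_0)\le\delta$ for $0<\delta<1$, so $\lambda'\ge0$. If $0<\lambda<\lambda'$, some $W$ satisfies $-\mathcal LW/W\ge\lambda\kappa-C1_K$. Lemma C.4 then gives (2.2) for all $\nu\in\mathcal P$. This also proves the last assertion, once $\lambda'=\lambda_\kappa$ is known.

*Step 2: $\lambda'\ge\lambda_\kappa$.* We obtain a positive solution as a limit of principal eigenfunctions, as in the elliptic theory [Pin95]. An estimate through the dual dynamics replaces Harnack's inequality.

Let $0<\lambda<\lambda_\kappa$. By (2.2) with a slightly larger constant, there is a smooth $g$ such that $|g|\le C\kappa$, $g\ge\lambda\kappa$ outside a closed ball $K$, and $\nu(g)\le I(\nu)$ on $\mathcal P_\kappa$. Choose a smooth $q\ge0$ with $q/\kappa\to\infty$, and set

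$$V_0=g-q,\qquad V_j=g-(1-\chi_j)q\quad(j\ge1).$$

If $\nu(V_j)>-\infty$, then $\nu\in\mathcal P_\kappa$. Lemma C.5 therefore gives $\Lambda(V_0)\le\Lambda(V_j)\le0$. Let $h_j$ be the positive eigenfunction for $V_j$, normalized by $\mu(\chi_1h_j)=1$. With $T=P_2^{V_0}$, we have $Th_j\le P_2^{V_j}h_j\le h_j$.

Fix $0<b<\min(1/2,\|T\|^{-1})$ and put $\omega=\sum_{i\ge0}b^i(T^*)^i\chi_1$. Then $\mu(\omega h_j)\le2$. By Lemma C.3(a) for the dual dynamics, $\omega>0$ almost everywhere. Since $\omega\ge bT^*\omega$, Lemma C.2 bounds $\omega$ away from zero on compact sets. Hence $(h_j)$ is bounded in $L^1_{\rm loc}$.

Along a subsequence, $\Lambda(V_j)\to\Lambda_\infty\le0$, and $h_j$ converges vaguely to a nonnegative measure $h$. The normalization shows $h\ne0$. In distributions, $(\mathcal L+g-\Lambda_\infty)h=0$. By hypoellipticity $h$ is a smooth function, and $\mathcal Lh\le-gh$.

Itô's formula and Fatou's lemma give $Th\le h$. Thus $h\ge T^i(\chi_1h)$ for all $i$, and $h>0$ almost everywhere by Lemma C.3(a). Lemma C.2 then gives $h>0$ everywhere.

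Outside $K$ we have $\mathcal Lh\le0$. By Lemma C.1(d) and the ergodic theorem, the process hits $K$ almost surely from almost every point. Optional stopping and continuity yield $h\ge\min_Kh>0$ on $\mathcal X$.

It follows that a multiple $W$ of $h^{1-\delta}W_0^\delta$ belongs to $\mathscr W$. By convexity, $-\mathcal LW/W\ge(1-\delta)g-\delta$. Hence $\lambda'\ge(1-\delta)\lambda-\delta$. Let $\delta\downarrow0$ and $\lambda\uparrow\lambda_\kappa$.

*Step 3: attainment.* Suppose $\lambda_\kappa=\infty$. Choose $W_j\in\mathscr W$ with $-\mathcal LW_j/W_j\ge2\cdot4^j\kappa-C_j1_{K_j}$. Put

$$\psi_j=\log(1+\epsilon_jW_j),\qquad s_j=\frac{\epsilon_jW_j}{1+\epsilon_jW_j},$$

so that $\mathcal N\psi_j=s_j\mathcal LW_j/W_j$. Take $\epsilon_j>0$ so small that $C_js_j\le1$ on $K_j$ and $\|\psi_j\|_{C^j(B_j)}\le1$. Since $s_j\ge1/2$ outside some ball $B_{R_j}$,

$$-\mathcal N\psi_j\ge4^j\kappa1_{B_{R_j}^c}-1.$$

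Then $W=\exp\sum_{j\ge1}2^{-j}\psi_j$ belongs to $\mathscr W$, and convexity gives $-\mathcal LW/W\ge\kappa\sum_j2^j1_{B_{R_j}^c}-1$. ∎

### B.2 Proof of Proposition 2.2

We claim that

$$I(\nu)=\sup\{\nu(V)-\Lambda(V):V\text{ smooth},\ V\to-\infty\}.$$

The inequality $\ge$ is contained in Lemma C.5. For the converse, take $V=-\mathcal N\varphi-q$, where $\varphi\in C_c^\infty$, and $q\ge0$ is smooth with $q\to\infty$ and $\nu(q)\le\epsilon$. Then $\Lambda(V)\le0$ by (2.3), which proves the claim.

Adjoint operators have the same spectral radius, so $\Lambda$ is the same for the dual dynamics. Therefore $I=I^*$.

Consider the linear forms $\ell_S(\varphi)=\nu(\mathcal L_S\varphi)$ and $\ell_A(\varphi)=\nu(\mathcal L_A\varphi)$ on $C_c^\infty$. Let $\|\cdot\|$ be the norm dual to the seminorm $\nu(\mathscr C(\varphi))^{1/2}$. The forms of finite norm make up a Hilbert space, and

$$4I=\|\ell_S+\ell_A\|^2,\quad4I^*=\|\ell_S-\ell_A\|^2,\quad4I_S=\|\ell_S\|^2,\quad4I_A=\|\ell_A\|^2.$$

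If $I=I^*$ is finite, the parallelogram law gives the result. If it is infinite, then so is $I_S$ or $I_A$, by the triangle inequality. ∎

### B.3 Proof of Theorem 2.3

*Step 1: measures near infinity.* Suppose $\lambda_\kappa<\infty$. Then (2.2) fails for $\lambda=\lambda_\kappa+1/j$, $K=B_j$ and $C=j\max_{B_j}\kappa$. Rescaling the violating measures gives finite measures $\eta_j$ with

$$\eta_j(\kappa)=1,\qquad\eta_j(\kappa1_{B_j})\to0,\qquad I(\eta_j)\le\lambda_\kappa+1/j.\tag{B.1}$$

This does not use the hypothesis $\lambda_1=\infty$. With that hypothesis, (2.2) for the weight $1$ gives $\lambda\limsup_j\eta_j(1)\le\lambda_\kappa$ for every $\lambda$. Hence $\eta_j(1)\to0$.

*Step 2: lower bound.* Fix $(\nu,a)$ with $J_\kappa(\nu,a)<\infty$, and a neighborhood of this point.

If $a=\nu(\kappa)<\infty$, apply Lemma C.6, including $\kappa$ among the observables. If $a=\nu(\kappa)=\infty$, apply it with the weight $1$, including $\min(\kappa,N)$ for a large $N$.

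If $\delta=a-\nu(\kappa)\in(0,\infty)$, then $\lambda_\kappa<\infty$. Set

$$\nu_j=\frac{\nu+\delta\eta_j}{1+\delta\eta_j(1)}.$$

Then $\nu_j\to\nu$ in total variation and $\nu_j(\kappa)\to a$. By subadditivity, $\limsup_jI(\nu_j)\le I(\nu)+\lambda_\kappa\delta$. Apply the first case to $\nu_j$.

If $\nu(\kappa)<a=\infty$, then $\lambda_\kappa=0$. The neighborhood contains $(\nu,a')$ for some finite $a'>\nu(\kappa)$, and this point has the same rate.

*Step 3: reduction of the upper bound.* Let $\overline{\mathcal P}$ be the set of finitely additive Borel probabilities, with the topology generated by bounded measurable functions. The space $\mathcal E=\overline{\mathcal P}\times[1,\infty]$ is compact. Extend $J_\kappa$ to $\mathcal E$ by $\infty$. For a fixed compact set $K$, define

$$\overline J(y)=-\inf_{G\ni y}\limsup_{t\to\infty}\frac1t\log\sup_{x\in K}\mathbb P_x\big((\pi_t,\pi_t(\kappa))\in G\big),$$

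where $G$ ranges over basic open sets. This function is lower semicontinuous, and Step 2 shows $\overline J\le J_\kappa$.

It suffices to prove $\overline J\ge J_\kappa$. Finite covers of closures in $\mathcal E$ then give the upper bound. Moreover, the sublevel sets of $J_\kappa=\overline J$ are then compact subsets of $\mathcal P\times[1,\infty]$.

Let $u$ be smooth with $\inf u>0$, let $b\ge0$, and let $g$ be bounded and measurable. By (2.3) and Chebyshev's inequality,

$$-\mathcal Lu/u\ge b\kappa+g\quad\Longrightarrow\quad\overline J(\nu,a)\ge ba+\nu(g).\tag{B.2}$$

*Step 4: $\nu$ is not countably additive.* There are sets $A_j\downarrow\emptyset$ with $\nu(A_j)\ge2\delta>0$.

Suppose first that $\nu(B_R^c)\ge\delta$ for all $R$. Proposition 2.1 gives $W\in\mathscr W$ with $-\mathcal LW/W\to\infty$. For every $N$ there is thus an $R$ with $-\mathcal LW/W\ge N1_{B_R^c}-C$, where $C$ does not depend on $N$. By (B.2), $\overline J(\nu,a)=\infty$.

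Otherwise there is an $R$ such that $A_j'=A_j\cap B_R$ has $\nu(A'_j)\ge\delta$ for all $j$. The strong Markov property at the hitting time of $B_R$ and Lemma C.1(c) give, for $0<s<1$,

$$\sup_{x\in\mathcal X}\mathbb E_x\int_0^11_{A_j'}(z_t)\,dt\le s+C_{B_R,s}\,\mu(A_j').$$

Given $N$, the left side is therefore at most $1/(2N)$ for large $j$. Khasminskii's lemma (expand the exponential and use the Markov property) gives $\sup_x\mathbb E_xe^{N\pi_1(A_j')}\le2$. Hence $\mathbb E_xe^{Nt\pi_t(A_j')}\le2^{t+1}$, and $\overline J(\nu,a)\ge N\delta-\log2$. Let $N\to\infty$.

*Step 5: $\nu\in\mathcal P$.* If $a<\nu(\kappa)$, some neighborhood of $(\nu,a)$ is never visited, because $\pi_t(\kappa)\ge\pi_t(\min(\kappa,N))$. So assume $a\ge\nu(\kappa)$.

Taking $u=e^\varphi$ and $b=0$ in (B.2) gives $\overline J(\nu,a)\ge I(\nu)$. This settles the case $\lambda_\kappa=0$.

Let $0<\lambda<\lambda_\kappa$, and choose $W\in\mathscr W$ with $-\mathcal LW/W\ge\lambda\kappa-C1_{K'}$, where $K'$ is compact. If $a=\infty$, then (B.2) gives $\overline J(\nu,a)=\infty$. If $a<\infty$, take $\varphi\in C_c^\infty$ and put $u=e^\varphi+\epsilon W$ and $s=\epsilon W/u$. Then

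$$-\frac{\mathcal Lu}{u}\ge\lambda\kappa+g_\epsilon,\qquad g_\epsilon=-(1-s)(\mathcal N\varphi+\lambda\kappa)-Cs1_{K'}.$$

Since $s\to1$ at infinity, $g_\epsilon=o(\kappa)$. For $0<\delta<\lambda$ and large $R$, we may therefore apply (B.2) with $b=\lambda-\delta$ and $g=g_\epsilon1_{B_R}$. Letting $R\to\infty$ and $\delta\to0$ gives $\overline J(\nu,a)\ge\lambda a+\nu(g_\epsilon)$.

As $\epsilon\to0$, we have $s\to0$ pointwise, and $|g_\epsilon|\le C\kappa$ uniformly. Dominated convergence yields

$$\overline J(\nu,a)\ge\nu(-\mathcal N\varphi)+\lambda\,(a-\nu(\kappa)).$$

Take the supremum over $\varphi$ and $\lambda$, and use Proposition 2.2. ∎

### B.4 Proof of Theorem 2.4

Proposition 2.1 gives (iii)⇔(iv), and (ii)⇒(i) is trivial.

*(iii)⇒(ii).* By (iv), $\lambda_1=\infty$, so Theorem 2.3 applies. Its rate function is infinite off the graph $\{(\nu,\nu(\kappa)):\nu\in\mathcal P_\kappa\}$, and this graph contains $(\pi_t,\pi_t(\kappa))$. The LDP therefore restricts to the graph.

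If $|g|\le\kappa$, both maps $\nu\mapsto\nu(\kappa\pm g)$ are $\tau$-lower semicontinuous, and their sum is continuous on the graph. Hence both are continuous there, and the topology of the graph is $\tau^\kappa$.

*(i)⇒(iii).* Suppose $\lambda_\kappa<\infty$. Lemma C.5, with a potential $V\le-\kappa$, provides $\nu_0\in\mathcal P_\kappa$ with $I(\nu_0)<\infty$. Take $\eta_j$ from (B.1) and note that $\eta_j(1)\le1$. The probabilities $\nu_j=\eta_j+(1-\eta_j(1))\nu_0$ satisfy $I(\nu_j)\le c_0$ for a constant $c_0$. The closed sets

$$F_j=\{\nu\in\mathcal P_\kappa:\nu(\kappa1_{B_j^c})\ge1/2\}$$

decrease to $\emptyset$. For large $j$, Lemma C.6 at $\nu_j$ gives

$$\liminf_{t\to\infty}t^{-1}\log\mathbb P_x(\pi_t\in F_j)\ge-c_0.\tag{B.3}$$

If (i) held with a good rate function $I'$, every $F_j$ would meet the compact set $\{I'\le c_0+1\}$. This is impossible.

*The case $n\ge3$.* Suppose that $\lambda_\kappa<\infty$ and that (i) holds with an arbitrary rate function $I'$. Its lower bound and (2.3), applied to the open sets $\{\nu(-\mathcal N\varphi)>c\}$, show that $I'\ge I$.

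Paths are locally $2/5$-Hölder, so their ranges are Lebesgue null. By Lemma C.6, $I(\pi_t)=\infty$ almost surely. Countably many test functions suffice in (2.1), so $I$ is the increasing limit of continuous measurable functions $I^{(i)}$.

By (B.3), we can choose $t_j\to\infty$ and then $i_j$ such that, for large $j$,

$$F_j'=F_j\cap\{I^{(i_j)}\ge c_0+2\}\quad\text{satisfies}\quad\mathbb P_x(\pi_{t_j}\in F'_j)\ge e^{-(c_0+1)t_j}.$$

The family $(F_j')$ is locally finite, so its union is closed. On this union $I'\ge c_0+2$, which contradicts the upper bound. ∎

### B.5 Proof of Proposition 2.5

Take $U(\theta)=\frac{\theta^2}2\big(1+\epsilon\sin\log(1+\theta^2)\big)$. For small $\epsilon>0$ we have $\frac12\le U''\le2$. Since $d\theta=r\,dt$,

$$\pi_t(\theta r)=\frac{\theta_t^2-\theta_0^2}{2t}.$$

For small $b>0$, the function $V=H+b\theta r$ is comparable to $|z|^2$ and satisfies $\mathcal LV\le C-cV$. Hence $\mathbb E_y|z_t|^2\le C(1+e^{-ct}|y|^2)$. The same bound holds for the dual dynamics, which is obtained by $r\mapsto-r$.

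Let $A_t=[\sqrt{2t},\sqrt{2t}+1]\times[-1,1]$. For a large ball $K$, we get $P_t^*(y,K)\ge1/2$ for all $y\in A_t$ and large $t$. By time reversal, for every $\delta>0$ and large $t$,

$$\sup_{x\in K}\mathbb P_x(\pi_t(\theta r)\ge1-\delta)\ge\mathbb P_\mu(z_0\in K,\ z_t\in A_t)\ge\tfrac12\mu(A_t)=e^{-U(\sqrt{2t})+o(t)}.$$

Now $\liminf_tU(\sqrt{2t})/t=1-\epsilon$. The rate function of a locally uniform LDP would thus have infimum at most $1-\epsilon$ on $[1-\delta,\infty]$. Its lower bound would give

$$\liminf_{t\to\infty}t^{-1}\log\mathbb P_0(\pi_t(\theta r)>1-2\delta)\ge-(1-\epsilon).$$

By Lemma C.1(c), this probability is at most $C\mu(\theta^2>2t(1-2\delta))$. The lower limit is therefore at most $-(1+\epsilon)(1-2\delta)$, a contradiction for small $\delta$. ∎

### B.6 Proof of Theorem 2.6

Add a constant so that $U\ge1$. Then $U$ is comparable to $\langle\theta\rangle^k$. Let $\kappa_*$ be the weight with all exponents critical. Since $\mathcal Q$ is constant, $\mathcal L_AH=0$.

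**Step 1: a lower bound on $I$.** We prove that

$$I(\nu)\ge c\,\nu(\kappa_*)-C\qquad(\nu\in\mathcal P).\tag{B.4}$$

Since $\kappa_*\to\infty$, this gives $\lambda_\kappa>0$ when $\kappa=O(\kappa_*)$, and $\lambda_\kappa=\infty$ when $\kappa=o(\kappa_*)$.

In the first two rows of the table, take $\psi=\epsilon\langle\theta\rangle^k+|r|^2/4$. For small $\epsilon$, Assumption 2.3 gives $\mathcal L_S\psi+\mathscr C(\psi)\le C-c\kappa_*$. Lemma C.4 and $I\ge I_S$ yield (B.4).

In the last two rows, $\mathcal LH=\alpha(d-|r|^2)$ and $\mathscr C(H)=\alpha|r|^2$. By convexity,

$$\mathcal N\Big(\frac H4+\epsilon\Phi\Big)\le\frac{\alpha d}4-\frac\alpha8|r|^2+\epsilon\mathcal L\Phi+2\epsilon^2\mathscr C(\Phi).$$

By Lemma C.4, with $\epsilon$ small, it is enough to find a smooth $\Phi$ such that

$$\mathcal L\Phi\le-c\kappa_*+C(1+|r|^2),\qquad\mathscr C(\Phi)\le C\kappa_*.\tag{B.5}$$

Put $k'=\min(k,2k-2)$ and $Y(\theta)=\langle\theta\rangle^{\min(k-2,0)}\theta$. Then $\nabla Y$ is bounded, $Y\cdot\nabla U\ge c|\theta|^{k'}-C$, and $|Y|^2\le\langle\theta\rangle^{k'}$.

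For the underdamped dynamics, take $\Phi=Y\cdot r$. Then

$$\mathcal L\Phi=r\cdot(\nabla Y)r-Y\cdot\nabla U-\gamma Y\cdot r,\qquad\mathscr C(\Phi)=\gamma|Y|^2,$$

and Young's inequality gives (B.5).

For the high-order dynamics, start from $G=p\cdot r+\delta Y\cdot p$, a cross term of the kind used in [GLNW24]. For small $\delta>0$,

$$\begin{aligned}\mathcal LG&=-\gamma|p|^2-\alpha p\cdot r+\gamma|r|^2-\nabla U\cdot r+\delta\big(p\cdot(\nabla Y)p-Y\cdot\nabla U+\gamma Y\cdot r\big)\\&\le-c(|p|^2+|\theta|^{k'})+C(1+|r|^2)+|\nabla U||r|.\end{aligned}$$

If $k\le2$, then $|\nabla U|^2\le C\langle\theta\rangle^{k'}$ and $\mathscr C(G)=\alpha|p|^2$, so $\Phi=G$ satisfies (B.5).

If $k>2$, we scale the cross term by a power of the energy, in the spirit of [HM09]. Let $b=1-2/k$ and $\Phi=H^{-b}G$. We have $|G|\le CH$ and $|\nabla U|\le CH^{1-1/k}$. Hence

$$H^{-b}\mathcal LG\le-cH^{2/k}+C(1+|r|^2)+CH^{1/k}|r|.$$

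The other terms of $\mathcal L\Phi$ satisfy

$$|G\,\mathcal L(H^{-b})|\le C(1+|r|^2),\qquad|2\alpha\nabla_rH^{-b}\cdot\nabla_rG|\le C.$$

Also, $\mathscr C(\Phi)=\alpha|H^{-b}p-bH^{-b-1}Gr|^2\le CH^{1-2b}\le CH^{2/k}$. Since $\kappa_*$ is comparable to $H^{2/k}+|r|^2$, Young's inequality gives (B.5).

**Step 2: upper bounds on $I$.** Let $\nu=f^2\mu\in\mathcal P$ with $f$ smooth. Integration by parts gives

$$\nu(\mathcal L_S\varphi)=-2\mu(f\,\nabla f\cdot\mathcal D\nabla\varphi),\qquad\nu(\mathcal L_A\varphi)=-2\mu(\varphi f\,\mathcal L_Af).$$

By Cauchy–Schwarz,

$$I_S(\nu)\le\mu(\mathscr C(f)),\qquad\text{and}\qquad I_A(\nu)=0\ \text{ if }\ \mathcal L_Af=0.\tag{B.6}$$

In the last two rows, suppose $\mathcal L_Af=r\cdot Z$, where $f$ and $Z$ do not depend on $r$. Then $I_S(\nu)=0$, and Gaussian integration by parts gives $\nu(\mathcal L_A\varphi)=-2\mu(fZ\cdot\nabla_r\varphi)$. Thus

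$$I(\nu)\le\alpha^{-1}\mu(|Z|^2).\tag{B.7}$$

For $\nu\propto F^2dz$, the first bound in (B.6) reads

$$I_S(\nu)\le\frac{\int|\sigma^\top(\nabla F+\frac12F\nabla H)|^2dz}{\int F^2dz}.\tag{B.8}$$

**Step 3: test measures.** Let $y$ be one of the variables $\theta,p,r$, with critical exponent $a_*$. For large $R$ we construct probabilities $\nu_R$ with finite moments such that

$$\nu_R(|y|\ge cR)\ge\tfrac12,\qquad I(\nu_R)\le CR^{a_*}.$$

Inserting them in (2.2) shows that $\lambda_\kappa<\infty$ if the exponent of $y$ equals $a_*$, and that $\lambda_\kappa=0$ if it exceeds $a_*$. This will finish the proof. Below, $e$ is a fixed unit vector.

*First two rows.* Let $F$ be a fixed bump function, translated to the point where $y=Re$ and any other variable vanishes. Ellipticity gives $I_A(\nu)\le C\nu(|\nabla H|^2)$. Together with (B.8), this yields $I(\nu)\le CR^{a_*}$.

In the remaining cases we use the following observation. Suppose $0\le F\le1$ is supported in a product of balls, and equals $1$ on a concentric product with comparable radii. Then $\nu\propto F^2dz$ is at most a constant times the uniform law on the larger product. With probability at least $1/2$, each block of coordinates is therefore at a distance from its center comparable to its radius.

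*Underdamped dynamics.* Take $F=\chi(H/E)$ with $E$ large. The radii are of order $E^{1/k}$ for $\theta$ and $E^{1/2}$ for $r$. By (B.6) and (B.8), $I(\nu)\le CE$. This treats $r$, and also $\theta$ when $k\ge2$.

For $\theta$ with $k<2$, take $f\propto\chi(|\theta-Re|^2)e^{U/2}$. Then (B.7), with $Z=\nabla f$, gives $I(\nu)\le CR^{2k-2}$.

*High-order dynamics.* The vector $s=r+\gamma\theta$ satisfies $\mathcal L_As=0$. Hence $I_A(\nu)=0$ whenever $F$ is a function of $(H,s)$.

For $k\ge2$, take $F=\chi(H/E)\chi(|s|^2)$. In the coordinates $(\theta,p,s)$, the radii are of order $E^{1/k}$, $E^{1/2}$ and $1$. On the support, $r=-\gamma\theta+O(1)$ and $|\nabla_rF|\le C$. By (B.8), $I(\nu)\le CE^{2/k}$. This gives the exponents $2$, $4/k$ and $2$.

For $k<2$, put $\ell=R^{k-1}=o(R)$ and

$$F=\chi\Big(\frac{H-U(Re)}{\ell^2}\Big)\,\chi\Big(\frac{|s-\gamma Re|^2}{\ell^2}\Big).$$

We have $U(\theta)\ge U(Re)-C\ell|\theta-Re|$ for all $\theta$. This follows from the gradient bound if $|\theta|\le2R$, and from $U\ge0$ and $U(Re)\le CR\ell$ otherwise. On the support of $F$, therefore,

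$$|p|^2+|r|^2\le4\ell^2+C\ell|\theta-Re|,\qquad\gamma|\theta-Re|\le|r|+2\ell.$$

So the support lies within distance $C\ell$ of $(Re,0,0)$, and $F=1$ within distance $c\ell$ of that point. By (B.8), $I(\nu)\le C\ell^2$. This gives the exponents $2k-2$, $2$ and $2$. ∎

### B.7 Proof of Corollary 3.1

Proposition 2.2 gives $I\ge I_S$. For every $\lambda$, the hypothesis gives $-\mathcal L_SW/W\ge\lambda\kappa-C1_K$ for some $C$ and compact $K$. The last assertion of Lemma C.4 then gives (2.2), so $\lambda_\kappa=\infty$. ∎

### B.8 Proof of Proposition 3.2

Let $0<\lambda<1/(4\mathsf g^2)$. We use the strict bounded real lemma [ZDG96]: if $A$ is stable and $\sup_\omega\|C_0(i\omega-A)^{-1}B_0\|<1$, then some $P\succ0$ satisfies

$$A^\top P+PA+PB_0B_0^\top P+C_0^\top C_0\prec0.$$

Apply it with $B_0=2\sigma$ and $C_0=\sqrt\lambda M$. For $\psi=z^\top Pz$ we obtain

$$-\mathcal N\psi\ge\lambda|Mz|^2+c|z|^2-C.$$

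By Proposition 2.1, $\lambda_\kappa\ge\lambda$ and $\lambda_1=\infty$.

Conversely, let $0<\lambda<\lambda_\kappa$. Proposition 2.1 and (2.3) show that $\mathbb E_0\exp(\lambda\int_0^T|Mz_t|^2dt)$ is finite for every $T$. Fix $u\in L^2(0,T)$, and let $z^R$ solve (1.1) from $0$ with noise $B+R\int_0^\cdot u$. The Cameron–Martin formula and Jensen's inequality give

$$\lambda\,\mathbb E\int_0^T|Mz^R_t|^2dt-\frac{R^2}2\|u\|_{L^2}^2\le\log\mathbb E_0e^{\lambda\int_0^T|Mz_t|^2dt}.$$

By Gronwall's lemma, $z^R/R$ converges almost surely, uniformly on $[0,T]$, to the solution of $\dot x=Ax+\sqrt2\sigma u$ with $x(0)=0$. Dividing by $R^2$ and using Fatou's lemma gives $\lambda\|Mx\|_{L^2}^2\le\frac12\|u\|_{L^2}^2$.

The map $u\mapsto Mx$ has norm $\sqrt2\,\mathsf g$ on $L^2(0,\infty)$, by Plancherel's theorem. Since $T$ and $u$ are arbitrary, $4\lambda\mathsf g^2\le1$. ∎

### B.9 Proof of Proposition 3.3

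We use measures $\nu=f^2\mu$, where $f$ is proportional to one plus a nonnegative bump function of the indicated variable. We choose it nonconstant on $\mathcal X$, so that $0<I_e(\nu)<\infty$.

Consider the underdamped dynamics. If $\gamma>1$, take $f=f(\theta)$. Then (B.7) gives $I(\nu)\le I_e(\nu)/\gamma<I_e(\nu)$. If $\gamma\le1$, take $f=f(H)$. Then (B.6) gives

$$I(\nu)\le\gamma\,\mu\big(f'(H)^2|r|^2\big)<\mu\big(f'(H)^2(|r|^2+|\nabla U|^2)\big)=I_e(\nu).$$

Consider the high-order dynamics. For $f=f(r+\gamma\theta)$, (B.6) gives $I(\nu)\le\frac\alpha{1+\gamma^2}I_e(\nu)$. For $f=f(U+|p|^2/2)$, we have $\mathcal L_Af=\gamma r\cdot\nabla_pf$, and (B.7) gives $I(\nu)\le\frac{\gamma^2}\alpha I_e(\nu)$. The product of the two factors is less than one, so one of them is less than one.

For the opposite direction, let $v$ be the velocity ($r$ or $p$), and let $\nu$ be $\mu$ with $v_1$ shifted by $1$. Then $I_e(\nu)=1/4$. Since $-\mathcal N(-N\theta_1)=Nv_1$, Lemma C.4 gives $I(\nu)\ge N$ for every $N$. ∎

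## Appendix C. Additional Technical Lemmas

By Hörmander's theorem and Assumption 2.1, the operators $\partial_t-\mathcal L$ and $\mathcal L+V$, with $V$ smooth, are hypoelliptic. The same is true for $\mathcal L^*$. Lemma C.1(a) shows that all the lemmas below also apply to the dual dynamics.

Part (b) of the first lemma is a converse to Khasminskii's test. Part (d) is the classical connectedness argument for strong Feller processes, and it replaces controllability.

**Lemma C.1.** Under Assumption 2.1, the condition $\mu(|\mathbf f|+|\sigma|^2)<\infty$ implies Assumption 2.2. Under both assumptions:

- (a) The dynamics and its dual explode from no point. Both preserve $\mu$, and their stationary versions are time reversals of each other.
- (b) Some $W_0\in\mathscr W$ satisfies $\mathcal LW_0\le W_0$.
- (c) For $t>0$, $P_t$ is strong Feller. For compact $K$, we have $P_t(x,\cdot)\le C_{K,s}\,\mu$ whenever $x\in K$ and $t\ge s>0$.
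- (d) If $t>0$ and $P_t1_{A^c}=0$ almost everywhere on $A$, then $\mu(A)\in\{0,1\}$.

*Proof.* Replace $(\sigma,\mathcal Q)$ by $(\chi_R\sigma,\pm\chi_R\mathcal Q)$ in (1.1). The two resulting diffusions have smooth compactly supported coefficients, so their semigroups preserve $C_c^\infty$. Their generators are formally adjoint in $L^2(\mu)$, hence their semigroups are adjoint. Started from $\mu$, they are therefore time reversals of each other.

Restrict to paths that stay in $B_R$, and let $R\to\infty$. This shows that (1.1) and its dual, started from $\mu$ and restricted to survival up to time $t$, are time reversals of each other. In particular, the law of $z_t$ on survival is at most $\mu$. If $\mu(|\mathbf f|+|\sigma|^2)<\infty$, both integrals in (1.1) thus converge up to any finite explosion time, which rules out explosion.

Under Assumption 2.2 both path laws have mass one. So $\mu$ is invariant, and the dual survives from almost every point. For locally bounded $V$ that is bounded above, the adjoint of $P_t^V$ in $L^2(\mu)$ is the dual Feynman–Kac operator. If $V$ is also smooth, Itô's formula for the dual shows that $u=P_t^Vf$ solves $\partial_tu=(\mathcal L+V)u$ in distributions, for every $f\in L^2(\mu)$.

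For (b), choose $t_i\in(0,1/i)$ such that, from $i\le|x|\le i+1$, the process moves a distance $1$ before time $t_i$ with probability at most $1/i$. Take a smooth $q\ge0$ with $q\ge i/t_i$ on $\{i-1\le|z|\le i+2\}$ for all $i\ge1$. Set

$$q_j=(1-\chi_j)q,\qquad w_j=\int_0^\infty e^{-t}P_t^{-q_j}1\,dt,\qquad v_j=1-w_j.$$

Then $\mathcal Lv_j=v_j-q_jw_j$ in distributions. So $v_j$ has a smooth version, with values in $[0,1]$. On the $i$-th shell, $w_j\le2/i+e^{-i}$ for large $i$, so $v_j\to1$ at infinity. Non-explosion gives $\mu(v_j)\to0$.

Pass to a subsequence with $\sum_j\mu(v_j)<\infty$, and put $W_0=1+\sum_jv_j$. On each ball, a tail of this series solves $\mathcal Lv=v$, and so is smooth. Thus $W_0\in\mathscr W$ and $\mathcal LW_0\le W_0$. This inequality excludes explosion from every point. The same construction works for the dual, which completes (a).

For (c), the solutions of $\partial_tu=\mathcal Lu$ in $L^1((0,2s)\times\mathcal X,dt\,d\mu)$ form a Banach space of smooth functions. By the closed graph theorem, $\sup_K|u(s,\cdot)|\le C\|u\|_{L^1}$. For $f\in C_c^\infty$, the function $P_tf(x)$ is a continuous solution, so

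$$\sup_K|P_sf|\le C_{K,s}\|f\|_{L^1(\mu)}.$$

This gives $P_s(x,\cdot)\le C_{K,s}\mu$ on $K$, and invariance extends the bound to $t\ge s$. Approximation in $L^1(\mu)$ gives the strong Feller property.

For (d), invariance implies $P_t1_A=1_A$ almost everywhere. The continuous function $P_t1_A$ then takes only the values $0$ and $1$. It is constant because $\mathcal X$ is connected. ∎

**Lemma C.2.** Let $V$ be locally bounded, and let $f\ge0$ be positive almost everywhere. Then $\inf_KP_t^Vf>0$ for every $t>0$ and compact $K$.

*Proof.* By Lemma C.1(c), $P_s^Vf>0$ everywhere for every $s>0$. By the semigroup property, we may therefore take $t$ so small that the process started in $K$ stays within distance $1$ of $K$ up to time $t$ with probability at least $3/4$. Choose $\delta>0$ with $C_{K,t}\,\mu(f\le\delta)\le1/4$. With probability at least $1/2$, the path stays in that set and $f(z_t)>\delta$. ∎

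**Lemma C.3.** Let $V$ be measurable and locally bounded, with $V\to-\infty$ at infinity.

- (a) The operator $T=P_2^V$ is compact on $L^2(\mu)$. Its spectral radius $\varrho=e^{2\Lambda(V)}$ is a positive, algebraically simple and strictly dominant eigenvalue. Its eigenfunction $h$ is positive almost everywhere and satisfies $P_t^Vh=e^{t\Lambda(V)}h$. For nonzero $f\ge0$ in $L^2(\mu)$, the sequence $\varrho^{-j}T^jf$ converges to a positive multiple of $h$.
- (b) $t^{-1}\log P_t^V1\to\Lambda(V)$ locally uniformly.
- (c) Suppose $V_j\to V$ almost everywhere, the $V_j$ are locally uniformly bounded, and $\sup_jV_j\to-\infty$ at infinity. Then $\Lambda(V_j)\to\Lambda(V)$.

*Proof.* (a) Let $V\le C$ with $C\geq0$. Given $N$, choose a compact $K$ with $V\le-N$ outside $K$. Split $T$ according to the event $E=\{\int_0^11_K(z_s)ds\ge1/2\}$.

The part on $E^c$ has norm at most $e^{2C-N/2}$. Since $1_E\le2\int_0^11_K(z_s)ds$, the Markov property and Lemma C.1(c) give

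$$\mathbb E_x\big[1_E\,e^{\int_0^2V}|f(z_2)|\big]\le2e^{2C}C_{K,1}\,\mu(|f|).$$

So the part on $E$ has a bounded kernel and is Hilbert–Schmidt. Letting $N\to\infty$ shows that $T$ is compact.

By Lemma C.1(d), every power of $T$ is irreducible. We apply the Perron–Frobenius theorem for compact positive irreducible operators ([dP86] and [Sch74, Section V.5]). It states that the spectral radius $\varrho$ is a positive, algebraically simple eigenvalue, with almost everywhere positive eigenfunctions for $T$ and $T^*$. It also states that every eigenvalue of modulus $\varrho$ is $\varrho$ times a root of unity.

Simplicity for all powers of $T$ excludes nontrivial roots of unity, and the convergence follows. Finally, $P_t^V$ commutes with $T$, which gives the eigenvalue equation for all $t$.

(b) By (a) and Lemma C.1(c), $\varrho^{-j}P^V_{2j+2}1$ converges locally uniformly to a positive multiple of $P_2^Vh$. This function is locally bounded, and locally bounded away from zero by Lemma C.2. To pass to real times, use that $e^{-Ct}P_t^V1$ is nonincreasing in $t$.

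(c) Use the same splitting for all $j$. The kernels of the parts on $E$ are uniformly bounded. Their distance in $L^1(\mu\otimes\mu)$ from the kernel for $V$ is at most $\mathbb E_\mu|e^{\int_0^2V_j}-e^{\int_0^2V}|$, which tends to $0$. They therefore converge in Hilbert–Schmidt norm. Hence $P_2^{V_j}\to P_2^V$ in operator norm, and the dominant eigenvalues converge. ∎

**Lemma C.4.** Let $\psi\in C^2$, $g\le-\mathcal N\psi$ and $\nu\in\mathcal P$, with $\nu(g^-)<\infty$. Then $\nu(g)\le I(\nu)$. If $\psi\to\infty$, the same statement holds with $\mathcal L_S$ and $I_S$ in place of $\mathcal L$ and $I$.

*Proof.* Suppose first that $\psi\to\infty$. Take a smooth concave $F$ with $F'=1$ on $(-\infty,0]$ and $F=0$ on $[1,\infty)$. The function $\varphi=F(\psi-N)$ lies in $C_c^2$, so it is admissible in (2.1) by mollification. Since $0\le F'\le1$ and $F''\le0$,

$$\mathcal N\varphi=F'\mathcal L\psi+(F''+F'^2)\mathscr C(\psi)\le F'\mathcal N\psi.$$

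Hence $I(\nu)\ge\nu(F'(\psi-N)g)$, and we let $N\to\infty$. This argument applies equally to $\mathcal L_S$.

In general, apply the first case to $\psi_\epsilon=\log(e^\psi+\epsilon W_0)$. With $s=\epsilon W_0e^{-\psi_\epsilon}$, we have $-\mathcal N\psi_\epsilon\ge(1-s)g-s$. Let $\epsilon\to0$ and use Fatou's lemma. ∎

The next lemma is the Donsker–Varadhan variational formula in our setting.

**Lemma C.5.** If $V$ is smooth and $V\to-\infty$, then $\Lambda(V)=\max_{\nu\in\mathcal P}\{\nu(V)-I(\nu)\}$.

*Proof.* The eigenfunction solves $(\mathcal L+V)h=\Lambda(V)h$ in distributions. It is therefore smooth, and it is positive by Lemma C.2. Lemma C.4 with $\psi=\log h$ gives $\nu(V)-I(\nu)\le\Lambda(V)$ whenever $\nu(V)>-\infty$.

For the converse, let $\hat{\mathcal X}$ be the one-point compactification. Extend $V_N=\max(V,-N)$ and $\mathcal N\varphi$ continuously to it, and define $I$ on $\mathcal P(\hat{\mathcal X})$ by (2.1). By (2.3) and Lemma C.3(b),

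$$\Lambda(V)\le\inf_{\varphi\in C_c^\infty}\ \max_{\nu\in\mathcal P(\hat{\mathcal X})}\nu(V_N+\mathcal N\varphi)=\max_{\nu\in\mathcal P(\hat{\mathcal X})}\{\nu(V_N)-I(\nu)\}.$$

The equality is Ky Fan's minimax theorem. It applies because the expression is convex in $\varphi$, and continuous and affine in $\nu$ on a compact convex set.

The nonempty compact sets $\{\nu:\nu(V_N)-I(\nu)\ge\Lambda(V)\}$ decrease with $N$, so they have a common point $\nu$. It has no mass at infinity, and monotone convergence gives $\nu(V)-I(\nu)\ge\Lambda(V)$. ∎

The last lemma is a diffusion version of the lower bounds in [dAN98, LW09]. We use the spectral method of [FS20], with a killing term in place of their Lyapunov condition.

**Lemma C.6.** Let $\nu\in\mathcal P_\kappa$, and let $\mathbf g:\mathcal X\to\mathbb R^l$ be measurable with $|\mathbf g|\le C\kappa$. For every $\delta>0$ and compact $K$,

$$\liminf_{t\to\infty}\frac1t\log\inf_{x\in K}\mathbb P_x\big(|\pi_t(\mathbf g)-\nu(\mathbf g)|<\delta\big)\ge-I(\nu).$$

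Moreover, $I(\nu)=\infty$ unless $\nu\ll\mu$.

*Proof.* Let $\tilde\kappa$ be smooth with $\kappa\le\tilde\kappa\le2\kappa$. If $R_j\to\infty$ fast enough, the smooth function $q=\tilde\kappa\sum_j(1-\chi_{R_j})$ satisfies $\nu(q)\le\epsilon$ and $q/\kappa\to\infty$.

Put $L(\xi)=\Lambda(\xi\cdot\mathbf g-q)$. For every $N$, the function $N|\mathbf g|-q$ is bounded above. Expanding the exponential thus shows that $\xi\mapsto P_2^{\xi\cdot\mathbf g-q}$ is analytic in operator norm. A simple dominant eigenvalue perturbs analytically, so $L$ is finite and differentiable on $\mathbb R^l$.

Take any points $x_t\in K$, and normalize the measures $e^{-t\pi_t(q)}\mathbb P_{x_t}$. By Lemma C.3(b), the normalizing constants are $e^{tL(0)+o(t)}$, and $\pi_t(\mathbf g)$ has limiting logarithmic moment generating function $L-L(0)$. As this function is finite and differentiable, the Gärtner–Ellis theorem [DZ98, Theorem 2.3.6] gives an LDP with its Legendre transform as rate. Since $q\ge0$, the lower limit in the statement is at least

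$$-\sup_\xi\{\xi\cdot\nu(\mathbf g)-L(\xi)\}.$$

Choose smooth $\mathbf g_j\to\mathbf g$ almost everywhere for $\mu+\nu$, with $|\mathbf g_j|\le C\tilde\kappa$. Lemmas C.5 and C.3(c) give

$$L(\xi)\ge\xi\cdot\nu(\mathbf g)-\nu(q)-I(\nu).$$

The supremum is therefore at most $I(\nu)+\epsilon$, and we let $\epsilon\to0$.

Finally, if $\mu(A)=0$, then $\pi_t(A)=0$ almost surely by Lemma C.1(c). Taking $\mathbf g=1_A$ shows that $\nu(A)>0$ forces $I(\nu)=\infty$. ∎
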